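# THE WORST-CASE VALUE OF PRIOR INFORMATION IN CONDITIONAL SCREENING VIA LEAST SQUARES PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional screening via ordinary least squares projection (COLP) uses predictors known to be active in order to find the other active predictors. We ask how many of the $t\ge2$ active predictors can be left unknown when the known ones are chosen by an oracle who sees the model but not the data. Consider Gaussian designs with unit variances and condition number at most $\kappa$, signal variance at most one, and nonzero coefficients of size at least $b$, where $b\le1$. Suppose that $\kappa$ is bounded away from one, $R=\kappa/(tb^2)\to\infty$ and $t\kappa^5\log p=o(nb^2)$. If $p/n\to\infty$ and COLP keeps $n/\log n$ predictors, the worst-case answer is

$$\left\lceil (1+o(1))\,\frac{2t}{\log R}\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rceil .$$

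For all $p\ge 2n$, our bounds agree up to rounding and a factor $\sqrt3+o(1)$. Thus, in the worst case, almost all active predictors must be known in advance. When $t=O(\sqrt\kappa)$, a single model defeats every conditioning set that omits two or more of them. In particular, the sure screening theorems of Zhang, Jiang and Lan (2019) do not hold as stated.

## 1. Introduction

When a regression has far more predictors than observations, it is common to discard most of them by a fast ranking before fitting a model. The ranking is expected to have the sure screening property: it should keep every active predictor with probability tending to one.

Fan and Lv (2008) established this property for ranking by marginal correlation, provided that no active predictor is nearly uncorrelated with the response. Examples of failure are given there and in Wang, Dutta and Roy (2017). Wang and Leng (2016) sought to remove the restriction with high dimensional ordinary least squares projection (HOLP), which ranks the coordinates of the minimum-norm least squares solution.

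Another remedy is to use predictors that earlier studies have shown to be active. Conditional sure independence screening (CSIS), due to Barut, Fan and Verhasselt (2016), conditions on them. Its guarantee assumes that every remaining active predictor has a non-negligible conditional covariance with the response. Zhang, Jiang and Lan (2019) combined the two remedies in COLP. Their theorems assert sure screening for any conditioning set of active predictors, with no assumption on conditional covariances. They also give designs in which CSIS fails for one or two specified conditioning sets.

An example of that kind leaves open whether a better conditioning set would have worked. Bühlmann, Kalisch and Maathuis (2010) show that exact cancellation of conditional covariances has probability zero for coefficients with a density, but this gives no uniform guarantee. We know of no earlier bound on what the *best* conditioning set can achieve in the worst case.

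We answer this question for COLP under the assumptions of Section 3.1, with the sharp constant when $p/n\to\infty$. The fraction of active predictors that may be left unknown has order $1/(\sqrt\kappa\log R)$, up to rounding. The negative half is one model that defeats all conditioning sets leaving more unknown. The positive half finds, in every model, a conditioning set that attains the bound.

Several tools come from elsewhere. That minimum-norm least squares acts like a population ridge regression is known; see Dereziński et al. (2020), Hastie et al. (2022) and Han and Xu (2023). We prove the conditional, coordinatewise version that we need. Our example combines a tridiagonal chain, as in lower bounds for gradient methods (Nesterov, 2004), with the dilation of Halmos (1950). The positive result uses the polynomial argument of Demko, Moss and Smith (1984). Finally, Wang, Leng and Boot (2021) published a correction to the HOLP paper, and we claim no priority for noticing that its original analysis needs repair.

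Section 2 describes what COLP estimates and constructs the example. Section 3 states the main theorems, and Section 4 extends them to conditional covariances. Section 5 discusses their scope. The proofs are in the appendix.

## 2. A description of COLP: the effective covariance

We observe $n$ independent copies of $(x,y)$, where $y=x^\top\beta+\epsilon$ and $x\in\mathbb R^p$ has covariance $\Sigma$. In matrix form, $Y=X\beta+\boldsymbol\epsilon$. Let $\mathcal T=\{j:\beta_j\ne0\}$ have size $t$.

The prior information is a nonrandom, possibly empty set $\mathcal C\subsetneq\mathcal T$. Write $\mathcal U=\mathcal T\setminus\mathcal C$ for the unknown active predictors and $\mathcal D=\{1,\dots,p\}\setminus\mathcal C$. Let $M_{\mathcal C}$ be the projection onto the orthogonal complement of the columns of $X_{\mathcal C}$. The COLP estimator is

$$\hat\beta_{\mathcal D}=(M_{\mathcal C}X_{\mathcal D})^+Y .$$

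The selected model $\mathcal S_d$ consists of the $d$ indices in $\mathcal D$ with the largest $|\hat\beta_j|$.

For a positive definite $p\times p$ matrix $A$, let $w\sim N(0,A)$ and define

$$g^A_j(\mathcal U)=\operatorname{cov}(w_j,\,w^\top\beta\mid w_{\mathcal C}).$$

This vector vanishes on $\mathcal C$ and equals $[(A^{-1})_{\mathcal{DD}}]^{-1}\beta_{\mathcal D}$ on $\mathcal D$. The guarantee for CSIS concerns $g^\Sigma$. We will see that COLP estimates a multiple of the same vector for the *effective covariance*

$$\Sigma_\theta=(\Sigma^{-1}+\theta I)^{-1},$$

where $\theta$ can be chosen independently of $\mathcal C$.

To defeat many conditioning sets at once, we therefore need zeros in $\Sigma_\theta$, while the assumptions constrain $\Sigma$. The next example meets both requirements.

**Example 2.1.** Fix $\kappa>1$, $b>0$, $\theta\in[0,1]$ and an integer $1\le u\le t/2$, and let $p\ge2t$. Split $\mathcal T=\{1,\dots,t\}$ into $u$ ordered paths, each with $\lfloor t/u\rfloor$ or $\lceil t/u\rceil$ vertices. Let $N$ be the normalized adjacency matrix of this graph. That is, $N_{ij}=(\deg i\cdot\deg j)^{-1/2}$ for adjacent $i,j$, and $N_{ij}=0$ otherwise. Then $\|N\|\le1$. Put

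$$V=\begin{pmatrix}N&(I-N^2)^{1/2}\\(I-N^2)^{1/2}&-N\end{pmatrix},\qquad s=\frac{\kappa-1}{\kappa+1},\qquad \Sigma=\begin{pmatrix}I_{2t}-sV&0\\0&I_{p-2t}\end{pmatrix}.$$

Define $\tilde s$ and $\tilde\omega>0$ by

$$\tilde s=\frac{s}{1+\theta(1-s^2)}=\frac1{\cosh\tilde\omega}.$$

On a path with vertices labelled $1,\dots,m$, set

$$\beta_j=b\sqrt{\deg j}\,\cosh\{(m-j)\tilde\omega\}.$$

All coefficients outside $\mathcal T$ are zero.

Since $V^2=I$, every function of $I-sV$ is a linear combination of $I$ and $V$. Hence the active block of $\Sigma_\theta$ is tridiagonal along the paths. The coefficients are chosen so that, under $\Sigma_\theta$, only the first vertex of each path is correlated with the signal.

Call $j\in\mathcal U$ *hidden* if an earlier vertex of its path also belongs to $\mathcal U$. That earlier vertex cuts $j$ off from the signal, and Lemma 5 shows that $g_j^{\Sigma_\theta}(\mathcal U)=0$. Whatever $\mathcal C$ is, at most $u$ members of $\mathcal U$ are not hidden. The coefficients grow exponentially along a path, so a bound on the signal variance limits how small $u$ can be.

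## 3. Theoretical limits of COLP

### 3.1 Assumptions

The quantities $p,t,b,\kappa$ may depend on $n$. A *model* is a pair $(\Sigma,\beta)$.

**(A1)** $x\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal.

**(A2)** The error $\epsilon$ is independent of $x$ and has a fixed centered sub-Gaussian law with variance $\sigma^2>0$.

**(A3)** $|\mathcal T|=t$, $\min_{j\in\mathcal T}|\beta_j|\ge b$, $\operatorname{cond}(\Sigma)\le\kappa$ and $\beta^\top\Sigma\beta\le1$.

**(A4)** $p\ge2n$, $t\ge2$, $0<b\le1$ and $\kappa\ge\kappa_0$ for a constant $\kappa_0>1$. Moreover,

$$R=\frac{\kappa}{tb^2}\to\infty\qquad\text{and}\qquad t\kappa^5\log p=o(nb^2).$$

No model satisfies (A1) and (A3) if $R<1$, because $\beta^\top\Sigma\beta\ge tb^2/\kappa$.

For comparison with Zhang, Jiang and Lan (2019), take

$$t\asymp n^{\xi_t},\qquad b\asymp n^{-\xi_\beta},\qquad\kappa\asymp n^{\xi_\lambda},\qquad \xi_t<2\xi_\beta+\xi_\lambda. \tag{1}$$

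Their conditions are $\xi_t+2\xi_\beta+5\xi_\lambda<1$ and $\log p=o(n^{1-\xi_t-2\xi_\beta-5\xi_\lambda}/\log n)$. These imply the last condition in (A4). Also, (A3) implies their requirement $\mathrm E[\operatorname{var}(y\mid x_{\mathcal C})]=O(1)$ for every $\mathcal C$.

The description of COLP in Section 2 has the following precise form.

**Proposition 1.** *Assume (A1)–(A4), and let $\theta$ be the median of $\operatorname{tr}\{(XX^\top)^{-1}\}$. For large $n$, we have $\theta\le10/\lambda_{\min}(\Sigma)$. For each $\mathcal C\subsetneq\mathcal T$, with probability $1-O(p^{-3})$,*

$$\max_{j\in\mathcal D}\big|\hat\beta_j/\theta-g_j^{\Sigma_\theta}(\mathcal U)\big|\le C\kappa\sqrt{\frac{\log p}{n}} .$$

*The constants do not depend on the model or on $\mathcal C$.*

### 3.2 The number of active predictors that can be left unknown

Define

$$\omega(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad u^*=\frac{2\,\omega(\kappa)\,t}{\log R}.$$

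Under (A4), we have $\omega(\kappa)\asymp\kappa^{-1/2}$ and $u^*=o(t)$.

**Theorem 1.** *Assume (A2) and (A4), fix $\delta\in(0,1)$, and let*

$$u_n=\left\lceil(1+\delta)\sqrt{\frac{p+n}{p-n}}\;u^*\right\rceil .$$

*For large $n$, the model of Example 2.1 with $u=u_n$ and $\theta=n/(p-n)$ satisfies (A1) and (A3). For any $d_n=o(p)$, uniformly over $\mathcal C\subsetneq\mathcal T$ and hidden $j\in\mathcal U$,*

$$\hat\beta_j=O_P(\sqrt n/p)\qquad\text{and}\qquad P(j\in\mathcal S_{d_n})\to0 .$$

*In particular,*

$$\max_{\mathcal C\subset\mathcal T:\ |\mathcal T\setminus\mathcal C|>u_n}P(\mathcal T\setminus\mathcal C\subset\mathcal S_{d_n})\to0 .$$

The model in Theorem 1 is fixed before the prior information is chosen. Even so, no choice gives more than $u_n$ unknown active predictors a non-vanishing chance of being kept. The next theorem shows that no model is substantially worse.

**Theorem 2.** *Assume (A2) and (A4), and fix $\delta\in(0,1)$. For large $n$, every model satisfying (A1) and (A3) has a set $\mathcal C\subsetneq\mathcal T$, not depending on the data, such that*

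$$|\mathcal T\setminus\mathcal C|\ge\lceil(1-\delta)u^*\rceil\qquad\text{and}\qquad P\big(\mathcal T\setminus\mathcal C\subset\mathcal S_{\lfloor n/\log n\rfloor}\big)\ge1-O(p^{-3}).$$

*The probability bound is uniform over models.*

When $p/n\to\infty$, the two theorems give the formula in the abstract. Under (1), we have $u^*\asymp n^{\xi_t-\xi_\lambda/2}/\log n$, which gives the following dichotomy.

**Corollary 1.** *Assume (A1)–(A4) and (1), and let COLP keep $\lfloor n/\log n\rfloor$ predictors.*

1. *If $\xi_t\le\xi_\lambda/2$, there is a model in which the sure screening probability tends to zero for every $\mathcal C$ that omits at least two active predictors.*
2. *If $\xi_t>\xi_\lambda/2$, the worst-case number of active predictors that the best $\mathcal C$ can omit has order $n^{\xi_t-\xi_\lambda/2}/\log n$.*

**Remark 1.** Theorem 1 contradicts Theorem 2 of Zhang, Jiang and Lan (2019). It also contradicts their Theorem 1, whose thresholds satisfy

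$$\gamma_n\gg \frac{n^{1-\xi_\beta-\xi_\lambda}}{p\sqrt{\log n}}\gg\frac{\sqrt n}{p}.$$

The faulty step is their Lemma 6, taken from Wang and Leng (2016). It makes the off-diagonal entries of $(M_{\mathcal C}X_{\mathcal D})^+M_{\mathcal C}X_{\mathcal D}$ negligible relative to the diagonal. The proof of Proposition 1 shows that this matrix is entrywise close to $\theta[(\Sigma^{-1})_{\mathcal{DD}}+\theta I]^{-1}$. Its off-diagonal entries can have the same order as its diagonal entries.

## 4. An extension to conditional covariance screening

Theorem 2 rests on a deterministic fact about positive definite matrices.

**Proposition 2.** *Let $A$ have eigenvalues in $[\alpha,\kappa\alpha]$, where $\alpha>0$. Let $\beta$ have support $\mathcal T$ of size $t$, with $\min_{\mathcal T}|\beta_j|\ge b$ and $\beta^\top A\beta\le1$. For $\eta\in(0,1)$, put*

$$\kappa_\eta=\kappa\Big(\frac{1+\eta}{1-\eta}\Big)^2,\qquad\tau=\frac{\eta\alpha b}{\sqrt{2\kappa t}} .$$

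*Then some $\mathcal U\subset\mathcal T$ satisfies*

$$\min_{j\in\mathcal U}|g^A_j(\mathcal U)|\ge\tau\qquad\text{and}\qquad|\mathcal U|\ge\frac{2(1-\eta)\,\omega(\kappa_\eta)\,t}{2\omega(\kappa_\eta)+\log\{4/(\eta\alpha tb^2)\}} .$$

Taking $A=\Sigma$ here and $\theta=0$ in Example 2.1 shows how much prior information the covariance assumption of CSIS requires.

**Theorem 3.** *Assume (A2) and (A4), and fix $\delta\in(0,1)$. The following hold for large $n$.*

1. *Every model satisfying (A1) and (A3) has a set $\mathcal C\subsetneq\mathcal T$ with $|\mathcal U|\ge\lceil(1-\delta)u^*\rceil$ and*
$$\min_{j\in\mathcal U}|\operatorname{cov}(x_j,y\mid x_{\mathcal C})|\ge \frac{c\,b}{\sqrt{\kappa^3t}},$$
*where $c>0$ depends only on $\delta$ and $\kappa_0$.*
2. *In some such model, for every $\mathcal C\subsetneq\mathcal T$, all but at most $\lceil(1+\delta)u^*\rceil$ of the predictors $x_j$, $j\in\mathcal U$, are conditionally independent of $y$ given $x_{\mathcal C}$.*

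The second part applies to every population screening utility, linear or not, that vanishes under conditional independence.

## 5. Concluding remarks

Under (A1)–(A4), even ideally chosen prior information gives COLP a uniform guarantee only when it contains almost all active predictors. When $p/n\to\infty$, the number that can be omitted is asymptotically the same as for conditional covariances. The least squares projection then brings no first-order gain in the worst case.

These results concern one application of COLP with a conditioning set of active predictors. They do not describe typical coefficients, and they do not restrict iterative methods. For bounded $\kappa$ and under their own rate conditions, forward regression and iterated screening need no prior information (Wang, 2009; Zhang, Jiang and Lan, 2018).

We have not found the exact constant when $p/n$ stays bounded. There the two bounds differ by the factor $\sqrt{(p+n)/(p-n)}\le\sqrt3$.

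# Appendix

## A. Preliminaries

Throughout, $n$ is large. The constants $c,C$ and all stochastic orders are uniform over models and conditioning sets. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$. The assumptions give

$$1/\kappa\le\lambda\le1\le\Lambda\le\kappa\lambda,\qquad t^2\le t\kappa/b^2=o(n),\qquad\rho:=\kappa\sqrt{(\log p)/n}=o(1). \tag{2}$$

Call an event *likely* if its complement has probability $O(p^{-4})$.

**Lemma 1** (Vershynin, 2012, Corollary 5.35). *Let $Z$ be a $k\times l$ standard Gaussian matrix with $k\le l$. With probability at least $1-2e^{-z^2/2}$, all its singular values lie within $\sqrt k+z$ of $\sqrt l$.*

In particular, if $k\le n$ and $p-2t\le l\le p$, it is likely that the eigenvalues of $ZZ^\top$ lie in $[p/20,4p]$.

**Lemma 2** (Laurent and Massart, 2000, Lemma 1). *Let $z$ be a standard Gaussian vector and $B\succeq0$. With probability at least $1-2e^{-h}$,*

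$$|z^\top Bz-\operatorname{tr}B|\le2\sqrt{h\|B\|\operatorname{tr}B}+2h\|B\|.$$

**Lemma 3.** *Let $Z$ be a standard Gaussian matrix, and let $f$ be $L$-Lipschitz in Frobenius norm on a likely set. Then $|f(Z)-\operatorname{med}f(Z)|\le CL\sqrt{\log p}$ is likely. If $|f|\le B$ everywhere, the median can be replaced by the mean after adding $CBp^{-4}$ to the bound.*

*Proof.* Extend $f$ from the likely set to an $L$-Lipschitz function on the whole space. By Gaussian concentration (Vershynin, 2012, Proposition 5.34), it is likely that $f(Z)$ lies in a fixed interval of length $CL\sqrt{\log p}$. This interval contains the median. The exceptional event contributes $O(Bp^{-4})$ to the difference between the mean and the median. ∎

Let the $n_d=n-|\mathcal C|$ columns of $Q$, chosen as a function of $X_{\mathcal C}$, be an orthonormal basis of the range of $M_{\mathcal C}$. Put

$$\Psi=[(\Sigma^{-1})_{\mathcal{DD}}]^{-1},\qquad W=Q^\top X_{\mathcal D},\qquad G=WW^\top,\qquad\Pi=W^\top G^{-1}W.$$

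Since $\Psi=\operatorname{cov}(x_{\mathcal D}\mid x_{\mathcal C})$, its eigenvalues lie in $[\lambda,\Lambda]$, and

$$\Psi_{jj}\le1,\qquad\beta_{\mathcal D}^\top\Psi\beta_{\mathcal D}\le1,\qquad g^{\Sigma_\theta}(\mathcal U)_{\mathcal D}=(\Psi^{-1}+\theta I)^{-1}\beta_{\mathcal D}. \tag{3}$$

**Lemma 4** (see Zhang, Jiang and Lan, 2019, Proposition 3). *We have $W=Z\Psi^{1/2}$, where $Z$ is standard Gaussian and independent of $(X_{\mathcal C},\boldsymbol\epsilon)$. Moreover,*

$$\hat\beta_{\mathcal D}=W^\top G^{-1}Q^\top Y=\Pi\beta_{\mathcal D}+W^\top G^{-1}Q^\top\boldsymbol\epsilon .$$

*Proof.* Given $X_{\mathcal C}$, the rows of $X_{\mathcal D}$ are independent Gaussian vectors with covariance $\Psi$. The columns of the conditional mean lie in the span of $X_{\mathcal C}$, which $Q^\top$ annihilates. This proves the first claim. The second follows from $(QW)^+=W^+Q^\top$. ∎

## B. Proof of the main theorems

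### B.1 The lower bound

Write $\omega=\omega(\kappa)$, so that $\cosh\omega=1/s$.

**Lemma 5.** *In Example 2.1, the following hold.*

1. *$\Sigma$ has unit diagonal and condition number $\kappa$, and $\min_{\mathcal T}|\beta_j|\ge b$.*
2. *$g_j^{\Sigma_\theta}(\mathcal U)=0$ for every $\mathcal C\subsetneq\mathcal T$ and every hidden $j\in\mathcal U$.*
3. *Under (A4), the choice $u=\lceil(1+\delta)\sqrt{1+2\theta}\,u^*\rceil$ gives $u\le t/2$ and $\beta^\top\Sigma\beta\le1$ for large $n$.*

*Proof.* The matrix $V$ is symmetric, has zero diagonal and satisfies $V^2=I$. Its eigenvalues are therefore $\pm1$, and both occur. This proves part 1.

Since $(I-sV)^{-1}=(I+sV)/(1-s^2)$, the leading block of $\Sigma^{-1}+\theta I$ is a positive multiple of $I+\tilde sV$. Hence

$$(\Sigma_\theta)_{\mathcal{TT}}=a(I-\tilde sN)$$

for some $a>0$. We also have $\Sigma_\theta\preceq\Sigma\preceq3\Sigma_\theta$, because $\theta\le1$ and $\Lambda\le2$. In particular, $a\le1$.

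Consider a path with $m$ vertices. At each $j\ge2$, the average of $\cosh\{(m-i)\tilde\omega\}$ over the neighbors $i$ of $j$ equals $\cosh\tilde\omega\cdot\cosh\{(m-j)\tilde\omega\}$. Evaluating the first vertex separately, we find on this path that

$$(I-\tilde sN)\beta=b\tanh\tilde\omega\,\sinh\{(m-1)\tilde\omega\}\,e_1 . \tag{4}$$

Let $w\sim N(0,\Sigma_\theta)$, and let $j$ be hidden by an earlier vertex $i\in\mathcal U$. Let $\mathcal H$ be the set of vertices after $i$ on that path. By tridiagonality and (4), the Gaussian vector $w_{\mathcal H}$ is independent of $(w^\top\beta,\,w_{\mathcal T\setminus(\mathcal H\cup\{i\})})$. Since $i\notin\mathcal C$, it follows that $w_j$ and $w^\top\beta$ are independent given $w_{\mathcal C}$. This proves part 2.

For part 3, put $\chi=\sqrt{1+2\theta}$. Either $u=1$ or $u\le2(1+\delta)\chi u^*=o(t)$, so $u\le t/2$. The definition of $\tilde\omega$ gives

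$$\cosh\tilde\omega-1=\{1+\theta(1+s)\}(\cosh\omega-1).$$

Since $\chi^2(\cosh\omega-1)\le\cosh(\chi\omega)-1$, we obtain $\omega\le\tilde\omega\le\chi\omega$.

Put $v=\tilde\omega t/u$, so that $2v\le(\log R)/(1+\delta)$. Every path has $m-1\le t/u$. Summing over the paths with (4) gives

$$\beta^\top\Sigma\beta\le3\beta^\top\Sigma_\theta\beta\le3ub^2\tilde\omega\sinh v\cosh v\le ub^2\tilde\omega e^{2v}.$$

If $v\ge1/4$, the right side is at most $4\kappa\tilde\omega^2R^{-\delta/(1+\delta)}$. This tends to zero because $\kappa\tilde\omega^2$ is bounded.

If $v<1/4$, then $u=1$ for large $n$, since $u\ge2$ would give $v\ge(\log R)/\{4(1+\delta)\chi\}$. The right side is then at most $ve^{2v}<1$. ∎

**Proof of Theorem 1.** Here $\theta=n/(p-n)\in[n/p,2n/p]$ and $1+2\theta=(p+n)/(p-n)$. Lemma 5 shows that the model satisfies (A1) and (A3).

Fix $\mathcal C$ and put $\mathcal B=\{1,\dots,2t\}\setminus\mathcal C$. Then $\Psi=\operatorname{diag}(\Psi_1,I_{p-2t})$ with $\|\Psi_1\|\le2$. Split $W=(W_1,W_0)$ accordingly. By Lemma 4, the three objects $W_1=Z_1\Psi_1^{1/2}$, $W_0$ and $\tilde\epsilon=Q^\top\boldsymbol\epsilon$ are independent.

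*Step 1: the independent columns.* Let $G_0=W_0W_0^\top$. It is likely that its eigenvalues lie in $[p/20,4p]$. Each diagonal entry of $G_0^{-1}$ is the reciprocal of a chi-squared variable with

$$\nu=p-2t-n_d+1=p-n+O(t)$$

degrees of freedom. Its mean absolute deviation from $1/\nu$ is $O(\nu^{-3/2})$. Summing over the diagonal and using $t^2=o(n)$, we get

$$\operatorname{tr}G_0^{-1}-\theta=O_P(\sqrt n/p). \tag{5}$$

*Step 2: the hidden scores are small.* Put $H=W_1^\top G_0^{-1}W_1$ and $r=(I+\theta\Psi_1)^{-1}\beta_{\mathcal B}$, and write $g=g^{\Sigma_\theta}(\mathcal U)$. By (3),

$$\theta g_{\mathcal B}=\theta\Psi_1r=\beta_{\mathcal B}-r,\qquad r^\top\Psi_1r\le1.$$

The Woodbury identity gives $\hat\beta_{\mathcal B}=(I+H)^{-1}(H\beta_{\mathcal B}+W_1^\top G_0^{-1}\tilde\epsilon)$. Therefore

$$\hat\beta_{\mathcal B}-\theta g_{\mathcal B}=(I+H)^{-1}\zeta,\qquad\zeta=(H-\theta\Psi_1)r+W_1^\top G_0^{-1}\tilde\epsilon . \tag{6}$$

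Write $H-\theta\Psi_1=\Psi_1^{1/2}\Delta\Psi_1^{1/2}$, where $\Delta=Z_1^\top G_0^{-1}Z_1-\theta I$. For unit vectors $a,a'$,

$$\mathrm E\big[(a^\top\Delta a')^2\mid G_0\big]\le2\|G_0^{-1}\|_F^2+(\operatorname{tr}G_0^{-1}-\theta)^2=O_P(n/p^2).$$

Also $\|G_0^{-1}\tilde\epsilon\|^2=O_P(n/p^2)$. Thus

$$\sup_{\|a\|\le1}\mathrm E\big[(a^\top\zeta)^2\mid G_0,\tilde\epsilon\big]=O_P(n/p^2).$$

It follows that $a^\top\zeta=O_P(\sqrt n/p)$ for each nonrandom $a$ with $\|a\|\le1$, and that $\|\zeta\|=O_P(\sqrt{tn}/p)$.

The unit sphere of $\mathbb R^{\mathcal B}$ has a $1/4$-net with at most $9^{2t}$ points. The norm $\|\Delta\|$ is at most twice the maximum of $|a^\top\Delta a|$ over this net. Lemma 2 and (5) therefore give $\|\Delta\|=O_P(\sqrt{tn}/p)$.

Now $\|(I+H)^{-1}-(I+\theta\Psi_1)^{-1}\|\le2\|\Delta\|$, and a hidden $j$ has $g_j=0$. For such a $j$, (6) yields

$$|\hat\beta_j|\le|e_j^\top(I+\theta\Psi_1)^{-1}\zeta|+2\|\Delta\|\|\zeta\|=O_P\Big(\frac{\sqrt n}p+\frac{tn}{p^2}\Big)=O_P\Big(\frac{\sqrt n}p\Big). \tag{7}$$

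*Step 3: many inactive scores are larger.* The last $p-2t$ scores form the vector $\hat\beta_0=W_0^\top G^{-1}Q^\top Y$. Right multiplication of $W_0$ by an orthogonal matrix preserves its law and changes neither $G$ nor $Q^\top Y$. Hence $\hat\beta_0$ is spherically symmetric.

We have $\|\tilde\epsilon\|^2=\|\boldsymbol\epsilon\|^2-O_P(t)$ and $\tilde\epsilon^\top W_1\beta_{\mathcal B}=O_P(\sqrt n)$. So $\|Q^\top Y\|^2\ge n\sigma^2/2$ with probability tending to one. Since $\|G\|\le8p$ is likely, with probability tending to one

$$\|\hat\beta_0\|^2\ge\lambda_{\min}(G_0)\,\|Q^\top Y\|^2/\|G\|^2\ge cn/p.$$

Represent the direction of $\hat\beta_0$ by a normalized standard Gaussian vector and apply the law of large numbers. For every fixed $L$, there is $c_L>0$ such that, with probability tending to one, at least $c_Lp$ coordinates of $\hat\beta_0$ exceed $L\sqrt n/p$ in absolute value. Because $d_n=o(p)$,

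$$P(j\in\mathcal S_{d_n})\le P(|\hat\beta_j|>L\sqrt n/p)+o(1).$$

Letting $n\to\infty$ and then $L\to\infty$, we conclude from (7) that $P(j\in\mathcal S_{d_n})\to0$ uniformly. Finally, any $\mathcal U$ with more than $u_n$ members has two on one path, and so contains a hidden index. ∎

### B.2 The upper bound

**Proof of Proposition 2.** The plan is to divide $\mathcal T$ into layers, each of which satisfies the required covariance bound. We then show that the unexplained variance decays geometrically as the layers are conditioned on. This forces some layer to be large.

Restrict all vectors to the coordinates in $\mathcal T$, and let $\Omega=(A_{\mathcal{TT}})^{-1}$. Its eigenvalues lie in $[1/(\kappa\alpha),1/\alpha]$. For $\mathcal U\subset\mathcal T$, the vector $g(\mathcal U)=g^A(\mathcal U)$ is supported on $\mathcal U$ and satisfies $(\Omega g(\mathcal U))_{\mathcal U}=\beta_{\mathcal U}$. With $w\sim N(0,A)$, define

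$$F(\mathcal U)=\operatorname{var}(w^\top\beta\mid w_{\mathcal T\setminus\mathcal U})=\beta_{\mathcal U}^\top(\Omega_{\mathcal{UU}})^{-1}\beta_{\mathcal U}.$$

Then $\alpha b^2|\mathcal U|\le F(\mathcal U)\le1$. For $\mathcal L\subset\mathcal U$,

$$g(\mathcal L)^\top\Omega\,g(\mathcal U)=g(\mathcal L)^\top\beta=F(\mathcal L). \tag{8}$$

Also, for $j\in\mathcal L$, conditioning on one more Gaussian variable gives

$$F(\mathcal L)-F(\mathcal L\setminus\{j\})=\frac{g_j(\mathcal L)^2}{\operatorname{var}(w_j\mid w_{\mathcal T\setminus\mathcal L})}\le\frac{g_j(\mathcal L)^2}{\alpha}. \tag{9}$$

*Step 1: the layers.* Given a nonempty $\mathcal U$, start from $\mathcal L=\mathcal U$. While some $j\in\mathcal L$ has $|g_j(\mathcal L)|<\tau$, delete one such $j$. By (9), the final set satisfies

$$F(\mathcal U)-F(\mathcal L)\le\frac{|\mathcal U|\tau^2}\alpha\le\frac{\eta^2}{2\kappa t}F(\mathcal U). \tag{10}$$

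Thus $F(\mathcal L)\ge F(\mathcal U)/2$, so $\mathcal L$ is nonempty. By construction, $\min_{j\in\mathcal L}|g_j(\mathcal L)|\ge\tau$.

Set $\mathcal U_0=\mathcal T$. Let $\mathcal L_k$ be the set obtained in this way from $\mathcal U_k$, and put $\mathcal U_{k+1}=\mathcal U_k\setminus\mathcal L_k$. Continue until nothing remains. It suffices to bound $u=\max_k|\mathcal L_k|$ from below.

Put $K=\lfloor(1-\eta)t/u\rfloor$ and $E_k=F(\mathcal U_k)$. Then $K+1\le t$ and $|\mathcal U_K|\ge\eta t$. Hence

$$E_K\ge\eta\alpha tb^2 . \tag{11}$$

*Step 2: a matrix with tridiagonal inverse.* For $0\le k\le K$, let $f_k=g(\mathcal U_k)$ and $h_k=g(\mathcal L_k)$. The vectors $h_k$ have disjoint supports, so they are orthogonal. By (8),

$$(f_k-h_k)^\top\Omega(f_k-h_k)=E_k-F(\mathcal L_k),\qquad h_k^\top\Omega h_k=F(\mathcal L_k)\ge E_k/2.$$

Together with (10) and the eigenvalue bounds on $\Omega$, this gives

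$$\|f_k-h_k\|^2\le\frac{\eta^2\alpha E_k}{2t}\le\frac{\eta^2}t\|h_k\|^2 .$$

Let $B$ have columns $f_k/\|h_k\|$, $0\le k\le K$. It lies within Frobenius distance $\eta$ of a matrix with orthonormal columns. Its singular values therefore lie in $[1-\eta,1+\eta]$. Hence $\Gamma=B^\top\Omega B$ is positive definite, with condition number at most $\kappa_\eta$. By (8),

$$\Gamma_{kl}=\frac{\min(E_k,E_l)}{\|h_k\|\,\|h_l\|}.$$

The $E_k$ are nonincreasing, and they are distinct because $\Gamma$ is nonsingular. Up to diagonal scaling, $\Gamma$ is thus the covariance matrix of Brownian motion at the times $E_0>\dots>E_K>0$. By the Markov property, $\Gamma^{-1}$ is tridiagonal.

*Step 3: geometric decay.* Suppose $K\ge1$. Rescale the Chebyshev polynomial of degree $K$ to an interval $[c,\kappa_\eta c]$ containing the spectrum of $\Gamma^{-1}$. This gives a polynomial $P$ of degree $K$ with

$$P(0)=1,\qquad\|P(\Gamma^{-1})\|\le\frac1{\cosh\{K\omega(\kappa_\eta)\}}\le2e^{-K\omega(\kappa_\eta)} .$$

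The matrix $\Gamma-\Gamma P(\Gamma^{-1})$ is a polynomial of degree $K-1$ in a tridiagonal matrix. Its $(0,K)$ entry is therefore zero, and

$$\Gamma_{0K}=e_0^\top\Gamma^{1/2}P(\Gamma^{-1})\Gamma^{1/2}e_K\le2e^{-K\omega(\kappa_\eta)}\sqrt{\Gamma_{00}\Gamma_{KK}} .$$

This says that $E_K\le4e^{-2K\omega(\kappa_\eta)}E_0$, which also holds when $K=0$. Combining it with (11) and $E_0\le1$, we obtain

$$\frac{(1-\eta)t}u<K+1\le1+\frac{\log\{4/(\eta\alpha tb^2)\}}{2\omega(\kappa_\eta)} .$$

A largest layer is the required set. ∎

**Proof of Proposition 1.**

*Step 1: the trace.* By Lemma 1, the event $XX^\top\succeq(\lambda p/20)I$ is likely. Hence $\theta\le20n/(\lambda p)\le10/\lambda$.

In the other direction, $\operatorname{tr}\{(XX^\top)^{-1}\}\ge n^2/\operatorname{tr}(XX^\top)$. By Markov's inequality, $\operatorname{tr}(XX^\top)\le3np$ with probability at least $2/3$. Thus

$$\theta\ge\frac n{3p},\qquad\frac{20}{\lambda p}\le\frac{60\kappa\theta}n. \tag{12}$$

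The square root of $\operatorname{tr}\{(XX^\top)^{-1}\}$ is the Euclidean norm of the vector of reciprocal singular values of $X$. The vector of singular values is $1$-Lipschitz in Frobenius norm. On the likely event above, this square root is therefore Lipschitz in $X\Sigma^{-1/2}$, with constant $20\sqrt\Lambda/(\lambda p)\le20\kappa/p$. By Lemma 3 and (12), it is likely that $\operatorname{tr}\{(XX^\top)^{-1}\}=\theta(1+O(\rho))$.

Since $G=Q^\top XX^\top Q$, eigenvalue interlacing gives

$$\big|\operatorname{tr}G^{-1}-\operatorname{tr}\{(XX^\top)^{-1}\}\big|\le t\,\|(XX^\top)^{-1}\| .$$

By (2) and (12), it is also likely that $\operatorname{tr}G^{-1}=\theta(1+O(\rho))$.

*Step 2: one direction.* Write $W=Z\Psi^{1/2}$ and fix $v\ne0$. Put

$$a=\frac{\Psi^{1/2}v}{\|\Psi^{1/2}v\|},\qquad z=Za,\qquad\Psi_a=\Psi-\frac{\Psi aa^\top\Psi}{a^\top\Psi a},\qquad G_a=Z\Psi_aZ^\top .$$

Since $\Psi_aa=0$, the matrix $G_a$ is independent of $z$. For any vector $h$, we have $h^\top\Psi_ah=\min_c(h-ca)^\top\Psi(h-ca)$, so $\Psi_a\succeq\lambda(I-aa^\top)$. By Lemma 1 and (12), it is likely that $\|G_a^{-1}\|\le60\kappa\theta/n$.

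The difference $G-G_a$ is positive semidefinite of rank one. The traces of the two inverses therefore differ by at most $\|G_a^{-1}\|$. By Step 1 and Lemma 2, it is likely that

$$q_a:=z^\top G_a^{-1}z=\theta(1+O(\rho)). \tag{13}$$

Now $v^\top\Pi v=(v^\top\Psi v)\,z^\top G^{-1}z\le(v^\top\Psi v)\,q_a$. Hence it is likely that

$$\|G^{-1}Wv\|^2\le\|G^{-1}\|\,v^\top\Pi v\le\frac{C\kappa\theta^2}n\,v^\top\Psi v. \tag{14}$$

*Step 3: the mean.* In an orthonormal eigenbasis of $\Psi$, the law of $W$ is invariant under sign changes of its columns. So $\mathrm E\,\Pi$ is diagonal in that basis.

For a unit eigenvector $v$ with eigenvalue $\ell$, we have $a=v$ and $G=G_a+\ell zz^\top$. Thus $v^\top\Pi v=\ell q_a/(1+\ell q_a)\in[0,1]$. By (13), and since $\rho\theta\ell\ge1/(3p)$,

$$\mathrm E\,v^\top\Pi v=\frac{\theta\ell}{1+\theta\ell}+O(\rho\theta\ell).$$

It follows that

$$-C\rho\theta\Psi\preceq\mathrm E\,\Pi-\theta(\Psi^{-1}+\theta I)^{-1}\preceq C\rho\theta\Psi .$$

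By (3),

$$\big|\mathrm E\,e_j^\top\Pi\beta_{\mathcal D}-\theta g_j^{\Sigma_\theta}(\mathcal U)\big|\le C\rho\theta. \tag{15}$$

*Step 4: the fluctuations.* For two matrices $W,W'$ of full row rank, with corresponding $G,G'$ and $\Pi,\Pi'$,

$$\Pi-\Pi'=W^\top G^{-1}(W-W')(I-\Pi')+(I-\Pi)(W-W')^\top G'^{-1}W' .$$

Indeed, the two terms equal $\Pi(I-\Pi')$ and $-(I-\Pi)\Pi'$.

Consider the likely set of $Z$ on which the outer inequality in (14) holds for both $v=e_j$ and $v=\beta_{\mathcal D}$. Since $\|\beta_{\mathcal D}\|\le\lambda^{-1/2}$, the function $Z\mapsto e_j^\top\Pi\beta_{\mathcal D}$ is Lipschitz on this set with constant

$$C\theta\sqrt{\kappa/n}\,\sqrt\Lambda\,(\|\beta_{\mathcal D}\|+1)\le C\theta\kappa/\sqrt n .$$

It is bounded everywhere by $\sqrt\kappa$. By Lemma 3, it is likely to lie within $C\rho\theta$ of its mean.

Given $X$, the noise term $e_j^\top W^\top G^{-1}Q^\top\boldsymbol\epsilon$ is sub-Gaussian with scale at most $C\|G^{-1}We_j\|$. By (14), it too is likely to be at most $C\rho\theta$ in absolute value. Lemma 4, (15) and a union bound over $j$ complete the proof. ∎

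**Proof of Theorem 2.** Take $\theta$ from Proposition 1, and let $A=\Sigma_\theta$. Its smallest eigenvalue is $\alpha=\lambda/(1+\theta\lambda)\ge1/(11\kappa)$. Its condition number is at most $\kappa$, and $A\preceq\Sigma$. Proposition 2 provides a set $\mathcal U$ with

$$|\mathcal U|\ge\frac{2(1-\eta)\,\omega(\kappa_\eta)\,t}{2\omega(\kappa_\eta)+\log(44R/\eta)} .$$

Since $\omega(\kappa)=2\operatorname{artanh}(\kappa^{-1/2})$, the ratio $\omega(\kappa_\eta)/\omega(\kappa)$ tends to one as $\eta\to0$, uniformly in $\kappa\ge\kappa_0$. Also, $\omega(\kappa_\eta)$ is bounded and $R\to\infty$. A small fixed $\eta=\eta(\delta,\kappa_0)$ therefore gives $|\mathcal U|\ge(1-\delta)u^*$ for large $n$.

Let $\mathcal C=\mathcal T\setminus\mathcal U$ and $g=g^A(\mathcal U)$. We have $\tau^2\ge cb^2/(\kappa^3t)$, so (A4) gives $\rho=o(\tau)$. By Proposition 1, with probability $1-O(p^{-3})$,

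$$\max_{j\in\mathcal D}|\hat\beta_j/\theta-g_j|\le\tau/4 .$$

On this event, any index whose absolute score is at least that of some member of $\mathcal U$ has $|g_j|\ge\tau/2$. Since $\|g\|^2\le\kappa\alpha\,\beta^\top A\beta\le\kappa\alpha$, the number of such indices is at most

$$\frac{4\kappa\alpha}{\tau^2}\le\frac{88\,t\kappa^3}{\eta^2b^2}=o\Big(\frac n{\log p}\Big).$$

Hence $\mathcal U\subset\mathcal S_{\lfloor n/\log n\rfloor}$ for large $n$. ∎

**Proof of Theorem 3.** For part 1, apply Proposition 2 with $A=\Sigma$ and $\alpha=\lambda\ge1/\kappa$, choosing $\eta$ as in the preceding proof.

For part 2, apply Lemma 5 with $\theta=0$. Each hidden $x_j$ is then independent of $x^\top\beta$ given $x_{\mathcal C}$. By (A2), it is also independent of $y$ given $x_{\mathcal C}$. ∎
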